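# Sharp Thresholds over All Test Designs in the Pooled Data Problem with Multinomial Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the pooled data problem in which $n$ items carry one of $d$ labels and a test returns a noisy histogram of a pool. In every test, each pooled item is read correctly with probability $p$ and as any given wrong label with probability $q=(1-p)/(d-1)$. For this model, Arends (2022) gave the lower bound $\Omega(n)$ on the number of tests for constant $p$, and $\Omega(n/\log n)$ for two sequences $p\to1$. We replace both by thresholds with exact constants, optimized over all choices of pools.

When $p\to1$ at any speed, the best deterministic design needs
$$(1+o(1))\max\left\{\frac{\gamma\, n}{\log\min(n,1/q)},\ \frac{q\,n\log n}{\kappa}\right\}$$
tests. Here $\gamma$ is the constant of the noiseless problem and $\kappa$ is a Chernoff exponent of Poisson noise. When $p$ is constant, we determine the exact constant of the $n\log n$ threshold for adaptive schemes, and we bound the constant for deterministic designs from both sides. Below each lower bound, the error probability tends to one.

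## 1 Notation

We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The unit vectors of $\mathbb Z^d$ are $e_1,\dots,e_d$. All logarithms are natural.

### 1.1 Divergences

Let $D(P\|Q)$ be the Kullback–Leibler divergence, and for $s\in[0,1]$ let
$$D_s(P,Q)=-\log\int P^{1-s}Q^s .$$
A random variable may stand in for its law. The quantity $D_s$ is concave in $s$, lies between $0$ and $D(P\|Q)$, is additive over products, and does not increase under a Markov kernel. For $0<s<1$ it is lower semicontinuous under weak convergence (see van Erven & Harremoës, 2014).

For two Gaussian laws with covariance $\Sigma$ whose means differ by $v$, it equals $s(1-s)v^\top\Sigma^{-1}v/2$. Hölder's inequality gives
$$\big|e^{-D_s(P,Q)}-e^{-D_s(P',Q')}\big|\le\|P-P'\|_1^{1-s}+\|Q-Q'\|_1^{s}.\tag{1.1}$$

### 1.2 Asymptotic notation

The letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on the number of labels, on their proportions and on accuracy parameters $\eta,\varepsilon$. They depend on $p$ only when $p$ is fixed. "With high probability" (w.h.p.) means with probability tending to one.

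### 1.3 Random variables

The standard normal density and distribution function are $\phi$ and $\Phi$. Consider a variable with mean $\mu$ that is Poisson, or binomial with success probability at most $1/2$. All its atoms are at most $K\mu^{-1/2}$, and at most $1-c\min(1,\mu)$.

We also need a count of lattice points. For $s\ge1$ we have $\sum_{z\in\mathbb Z}e^{-|z-y|/s}\le4s$. Hence, for real $y_i$ and $s_i\ge1$,
$$\#\Big\{z\in\mathbb Z^M:\sum_i|z_i-y_i|/s_i\le R\Big\}\le e^R\prod_i4s_i.\tag{1.2}$$

## 2 Introduction

### 2.1 The pooled data problem

In the pooled data problem, the hidden labels of a large population have to be inferred from tests on groups of items. A test reports how often each label occurs in its group, but not which item has which label. Allele counts in pooled DNA samples are a standard example. The aim is to find all labels with as few tests as possible.

### 2.2 Noisy model

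We consider noise that acts on the items: each member of a pool may be misread, independently in every test. A larger pool therefore involves more items and also carries more noise. Choosing the pool sizes becomes a central part of the problem.

### 2.3 Results in prior research

Without noise, the threshold for non-adaptive testing is $\gamma n/\log n$, with $\gamma$ as in (3.4) below. The upper bound is due to El Alaoui, Ramdas, Krzakala, Zdeborová and Jordan (2019). The matching lower bound is due to Scarlett and Cevher (2017), who also gave a general lower bound for noisy tests.

Arends (2022) applied that bound to the present model. For deterministic designs, the thesis states the bound $\Omega(n)$ for constant $p$, and $\Omega(n/\log n)$ for $p=1-1/n$ and $p=1-1/\sqrt n$.

For two labels and constant noise, Hahn-Klimroth and Kaaser (2022) showed that a greedy algorithm succeeds with $O(n\log n)$ large random pools. Li, Sangwan, Li and Mazumdar (2026) gave upper and lower bounds for one-sided misreading with a sublinear number of defective items. These works do not determine the optimal constant under misreading.

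The closest sharp results concern other kinds of tests. Gu, Li and Xu (2025) obtained exact constants for noisy queries to single bits. Hintze, Krieg, Scheftelowitsch and Zhu (2024) found the adaptive and non-adaptive thresholds of noisy Boolean group testing with linearly many defectives.

Several ideas below follow Hintze et al.: deleting heavily tested items, selecting items with disjoint neighbourhoods, imitating a genie with a few individual tests, and testing adaptively in three stages. In their model, large pools are uninformative and can be discarded. Here large pools remain informative and can link every pair of items, so they need a separate argument.

### 2.4 Research problem

We ask for the smallest number of tests, up to a factor $1+o(1)$, when the pools may be chosen freely. Theorem 1 answers this for deterministic designs whenever $p\to1$. Theorem 2 answers it for adaptive schemes when $p$ is constant. For deterministic designs and constant $p$, we obtain the order $n\log n$ and bounds on the constant, but not its exact value.

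### 2.5 Setup

Section 3 defines the model and states the theorems. Section 4 proves a lower bound for arbitrary deterministic designs. Sections 5 and 6 treat vanishing and constant noise. Lemmas are stated where they are needed and proved in Appendix A.

## 3 Setting

### 3.1 Items and their labels

Fix $d\ge2$ and a probability vector $\pi$ with positive rational entries. We let $n\to\infty$ through values for which $n\pi$ is integral. The label vector $\beta$ is uniform on the set $\mathcal B(\pi)$ of vectors in $[d]^n$ in which each label $t$ occurs $n\pi_t$ times.

We sometimes use the *independent prior* $\pi^{\otimes n}$ instead. Conditioning it on $\mathcal B(\pi)$ gives the uniform prior, and $\pi^{\otimes n}(\mathcal B(\pi))\ge(n+1)^{-d}$. Thus every event $\mathcal E$ satisfies
$$\mathbb P_{\rm uniform}(\mathcal E)\le(n+1)^d\,\mathbb P_{\rm independent}(\mathcal E).\tag{3.1}$$

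### 3.2 Tests

Throughout, either $p\in(0,1)\setminus\{1/d\}$ is fixed, or $p\to1$ with $p<1$. A reading of an item with label $t$ is a random vector $\xi_t$. It equals $e_t$ with probability $p$, and each other $e_u$ with probability $q=(1-p)/(d-1)$.

Test $i$ uses a pool $X^{(i)}\subseteq[n]$ of size $k_i$. Its *composition* $N^{(i)}=N^{(i)}(\beta)$ is the vector of label counts in the pool. Its outcome $Y^{(i)}$ is the sum of fresh independent readings of its items. We write $P_N$ for the law of the outcome when the composition is $N$. This is the model of Arends (2022).

The total count of an outcome is known. For covariances and Fourier transforms we therefore keep only the first $d-1$ coordinates. For $\theta\in[-\pi,\pi]^{d-1}$ and $\theta_d=0$,
$$1-|\mathbb Ee^{\mathrm i\langle\theta,\xi_t\rangle}|^2\ge2pq\sum_u\big(1-\cos(\theta_u-\theta_t)\big)\ge cq|\theta|^2.$$
For a pool of size $k$, this bound and Fourier inversion give
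$$|\widehat P_N(\theta)|\le e^{-ckq|\theta|^2},\qquad \max_yP_N(y)\le K(1+kq)^{-(d-1)/2}.\tag{3.2}$$

A *deterministic design* fixes all pools in advance. An *adaptive scheme* may choose each pool after seeing the earlier outcomes. Fix $\delta\in(0,1)$. Let $m_{\rm det}$ and $m_{\rm ad}$ be the least numbers of tests with which a design, respectively a scheme, and a decoder $\hat\beta$ achieve $\mathbb P(\hat\beta\ne\beta)\le\delta$. By averaging, randomization lowers neither number.

### 3.3 Information about a single item

For labels $a\ne b$, define
$$B_s^{ab}(N)=D_s(P_{N+e_a},P_{N+e_b}),\qquad J_{ab}=v_{ab}^\top\Sigma^{-1}v_{ab},\tag{3.3}$$
where $v_{ab}=\mathbb E\xi_b-\mathbb E\xi_a$ and $\Sigma=\sum_t\pi_t\operatorname{Cov}(\xi_t)$. The first quantity measures how well a test separates two labels of one item when the rest of the pool has known composition $N$. The second is its Gaussian counterpart. The eigenvalues of $\Sigma$ are $\Theta(q)$, so $J_{ab}=\Theta(1/q)$.

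When $q$ is small, the noise in a typical pool of size $\lambda/q$ is close to
$$Z_\lambda=\sum_{t\ne u}A_{tu}(e_u-e_t),\qquad A_{tu}\sim\operatorname{Poisson}(\lambda\pi_t)\ \text{independent}.$$
We put $h_\lambda^{ab}(s)=\lambda D_s(Z_\lambda+e_a,Z_\lambda+e_b)$.

### 3.4 Estimating the label vector

For $G\subseteq[d]$, let $\pi(G)=\sum_{t\in G}\pi_t$ and $H_G=\sum_{t\in G}\pi_t\log(\pi(G)/\pi_t)$. Define
$$\gamma=\max_{|G|\ge2}\frac{2H_G}{|G|-1},\qquad \kappa=\sup_\mu\ \min_{a\ne b}\ \max_{s\in[0,1]}\ \sum_\lambda\mu(\lambda)h^{ab}_\lambda(s),\tag{3.4}$$
where $\mu$ ranges over finitely supported probability measures on $(0,\infty)$. Both constants depend only on $\pi$.

**Theorem 1** (Vanishing noise). *Let $n\to\infty$ and $p\to1$, at arbitrary relative speeds, and put $L=\log\min(n,1/q)$. For every fixed $\delta\in(0,1)$,*
$$m_{\rm det}=(1+o(1))\,m^*,\qquad m^*=\max\left\{\frac{\gamma n}{L},\ \frac{qn\log n}{\kappa}\right\}.$$

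For constant $p$, define
$$C_{\rm ad}=\sup_\nu\ \min_{a\ne b}\ \frac1{\pi_a}\sum_{N:\,N_a\ge1}\nu(N)\,N_a\,D(P_N\|P_{N-e_a+e_b}),$$
where $\nu$ ranges over finitely supported probability measures on compositions. With $U_k\sim\operatorname{Multin}(k-1,\pi)$, define also
$$\underline C=\sup_{k\ge1}\ \min_{a\ne b}\ \max_s\Big(-k\log\mathbb Ee^{-B_s^{ab}(U_k)}\Big),$$
$$\overline C=\min_{a\ne b}\ \max\Big\{\frac{J_{ab}}8,\ \sup_{k\ge1}k\,\mathbb E\max_sB_s^{ab}(U_k)\Big\}.$$

**Theorem 2** (Constant noise). *Fix $p\in(0,1)\setminus\{1/d\}$ and $\delta\in(0,1)$. The three constants above are positive and finite, and the following hold.*

*(a) $m_{\rm ad}=(1+o(1))\,n\log n/C_{\rm ad}$. Three stages of tests suffice.*

*(b) $(1-o(1))\,n\log n/\overline C\ \le\ m_{\rm det}\ \le\ (1+o(1))\,n\log n/\underline C$.*

## 4 Genie argument for deterministic designs

We divide the cost of each test equally among its items. The *load* of item $j$ is
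$$w_j=\sum_{i:\,j\in X^{(i)}}1/k_i,$$
so the loads in a design with $m$ tests sum to at most $m$. The next definition bounds the information that one unit of load can buy.

**Definition 1.** A number $C$ is *admissible* if the following holds. For all sizes $k_1,\dots,k_r$ with $r\ge0$, all $\ell\ge0$, and all arbitrarily dependent $N_i\sim\operatorname{Multin}(k_i-1,\pi)$, there are labels $a\ne b$ with
$$\mathbb E\max_s\Big[\sum_iB_s^{ab}(N_i)+\tfrac12s(1-s)J_{ab}\,\ell\Big]\le C\Big(\sum_i\frac1{k_i}+\ell\Big).\tag{4.1}$$

In the application, the $k_i$ are the sizes of the small pools of an item, and $\ell$ is its load from large pools.

### 4.1 Large pools

A design may have of order $n\log n$ large pools, so an ordinary central limit theorem is not accurate enough. We show instead that a slightly stronger Gaussian test can simulate a large pool with a very small error.

Call a composition $N$ of size $k$ *typical* if $\|N-k\pi\|_\infty\le k(kq)^{-1/3}$. Under the independent prior, Hoeffding's inequality shows that a pool is atypical with probability at most $2d\,e^{-2k^{1/3}}$.

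**Lemma 3** (Gaussian simulation). *Fix $\varepsilon>0$ and $a\ne b$. Let $\lambda=kq$ be sufficiently large and put $\tau^2=k/((1+\varepsilon)J_{ab})$. For every typical $N$ of size $k$, there is a Markov kernel with the following property. Whenever $N'=N+x(e_b-e_a)$ is typical, the kernel maps $\mathcal N(x,\tau^2)$ to a law within total variation distance $\exp(-\lambda^{1/21})$ of $P_{N'}$.*

For Gaussian tests, overlaps between items cannot help the decoder.

**Lemma 4** (Product bound). *Let $\sigma_1,\dots,\sigma_r$ be independent bits with $\mathbb P(\sigma_j=1)=\rho_j$. Let $A_1,\dots,A_r$ be fixed vectors and $Z$ an independent standard Gaussian vector. The probability of recovering all bits from $\sum_j\sigma_jA_j+Z$ is at most*
$$\prod_j\Big(1-\int\min\big\{(1-\rho_j)\phi(x),\ \rho_j\phi(x-|A_j|)\big\}\,dx\Big).$$

### 4.2 Error probability of a single item

The next lemma is a form of the tilting bound of Shannon, Gallager and Berlekamp (1967).

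**Lemma 5.** *Let $P=\bigotimes_iP_i$ and $Q=\bigotimes_iQ_i$ be finite products. Suppose each pair $(P_i,Q_i)$ is either discrete with $|\log(Q_i/P_i)|\le R$, or Gaussian with equal variances. With $\chi=\max_sD_s(P,Q)$,*
$$\int\min(P,Q)\ge\tfrac12\exp\big(-\chi-6(2+R)\sqrt\chi\big).$$

### 4.3 Lower bound number of tests

**Proposition 6.** *Let $p$ be fixed, or let $p\to1$ with $q\ge\log^{-2}n$. Let $C$ be admissible and fix $\eta\in(0,1)$. For large $n$, every deterministic design with $m\le(1-\eta)n\log n/C$ tests and every decoder satisfy $\mathbb P(\hat\beta=\beta)\le e^{-n^c}$.*

*Proof.* By (3.1) we may use the independent prior. Taking $r=0$ in (4.1) gives $C\ge\min_{a\ne b}J_{ab}/8\ge c$. Hence $m=O(n\log n)$.

*Step 1: deleting heavy items.* While some item has load above $\log^3n$, delete it from all pools and recompute the loads. This only helps the decoder, since it amounts to revealing the item's label and all its readings.

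A deletion lowers $\sum_i(1+\frac12+\dots+\frac1{k_i})$ by the current load of the deleted item. This sum is initially $O(n\log^2n)$, so only $O(n/\log n)$ items are deleted. From now on, sizes and loads refer to the remaining design.

*Step 2: selecting distant items.* At most $(1-\eta/2)n$ items have load above $(1-\eta/2)\log n/C$. So at least $\eta n/3$ remaining items have load at most this value.

Put $\zeta=\eta/100$. Call a pool *small* if its size is at most $n^\zeta$, and *large* otherwise. Let $\ell_j$ be the load of $j$ from large pools, and let $N^{(i)}_{-j}$ be the composition of $X^{(i)}\setminus\{j\}$. For a pair $a\ne b$, put $u_j^2=(1+\eta/4)J_{ab}\ell_j$ and
$$\chi_j=\max_s\Big[\sum_{\text{small }X^{(i)}\ni j}B_s^{ab}\big(N^{(i)}_{-j}\big)+\tfrac12s(1-s)u_j^2\Big].$$
By admissibility and the pigeonhole principle, we can fix $(a,b)$ so that at least $\eta n/(3d^2)$ items satisfy
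$$\mathbb E\chi_j\le(1+\eta/4)(1-\eta/2)\log n\le(1-\eta/4)\log n.\tag{4.2}$$

Let $\Gamma_j$ consist of $j$ and all items that share a small pool with $j$. Every remaining item has $|\Gamma_j|\le1+n^{2\zeta}w_j\le n^{3\zeta}$. Sharing a pool is symmetric, so each $\Gamma_j$ meets at most $n^{6\zeta}$ of these sets. A greedy choice gives a set $S$ of at least $n^{1-7\zeta}$ items that satisfy (4.2) and have pairwise disjoint sets $\Gamma_j$.

*Step 3: replacing the large pools.* A genie reveals all labels except those in $S'=\{j\in S:\beta_j\in\{a,b\}\}$. Put $\sigma_j=\mathbb 1\{\beta_j=b\}$ for $j\in S'$. Replace the outcome of each large pool by
$$g_i=\sum_{j\in S'\cap X^{(i)}}\sigma_j+\tau_iZ_i,\qquad\tau_i^2=\frac{k_i}{(1+\eta/4)J_{ab}},$$
where the $Z_i$ are independent standard normal variables.

The revealed labels determine a line with direction $e_b-e_a$ on which $N^{(i)}$ lies. If this line contains a typical composition, the decoder picks one by a fixed rule. It subtracts the corresponding known offset from $g_i$ and applies the kernel of Lemma 3.

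Large pools have $k_iq\ge n^{\zeta/2}$, and all of them are typical except with probability $e^{-n^c}$. So the new experiment simulates the old one up to total variation distance $e^{-n^c}$. It suffices to bound the success probability in the new experiment.

*Step 4: factorizing.* Every small pool contains at most one item of $S$. Given the revealed labels and the outcomes of the small pools, the bits $\sigma_j$ are therefore independent. After each $g_i$ is divided by $\tau_i$, the vector multiplying $\sigma_j$ has length $u_j$.

By Lemma 4, the conditional success probability is at most $\prod_{j\in S}(1-\epsilon_j)$. Here $\epsilon_j=0$ for $j\notin S'$. For $j\in S'$, it is the conditional Bayes error for $\sigma_j$ after one further observation with law $\mathcal N(\sigma_ju_j,1)$.

The variable $\epsilon_j$ depends only on the labels in $\Gamma_j$ and the outcomes of the small pools containing $j$. These variables are therefore independent, and the success probability is at most $\exp(-\sum_{j\in S}\mathbb E\epsilon_j)$.

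*Step 5: bounding one factor.* Given the labels in $\Gamma_j\setminus\{j\}$, the mean of $\epsilon_j$ is $\int\min(\pi_aQ_a,\pi_bQ_b)$. Here $Q_t$ is the joint law, when $\beta_j=t$, of the small tests of $j$ and the Gaussian observation. By construction, $\max_sD_s(Q_a,Q_b)=\chi_j$.

By (4.2) and Markov's inequality, $\chi_j\le(1-\eta/8)\log n$ with probability at least $\eta/8$. Lemma 5 applies with $R=|\log(p/q)|=O(\log\log n)$ and gives $\mathbb E\epsilon_j\ge n^{-1+\eta/8-o(1)}$. Hence
$$\sum_{j\in S}\mathbb E\epsilon_j\ge n^{\eta/8-7\zeta-o(1)}\ge n^{\eta/20}.\qquad\square$$

## 5 Vanishing noise

This section proves Theorem 1. Fix $\eta\in(0,1)$, and note that $L\to\infty$.

**Lemma 7** (Poisson limit). *We have $0<\kappa<\infty$. Moreover, the following hold as $q\to0$.*

*(i) If $qN\to\lambda\pi$ in probability with $0<\lambda<\infty$, then $B_s^{ab}(N)\to h_\lambda^{ab}(s)/\lambda$ in probability for each $s\in(0,1)$.*

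*(ii) For each $\varepsilon>0$, the number $(1+\varepsilon)\kappa/q$ is eventually admissible.*

### 5.1 Lower bound number of tests

We show that the success probability tends to zero when $m\le(1-\eta)m^*$.

If $q<\log^{-2}n$, then $qL\log n\to0$, so the first term of $m^*$ is the larger one. Hence, whenever the second term is the larger one, Proposition 6 and Lemma 7(ii) apply and give the claim.

It remains to treat $m\le(1-\eta)\gamma n/L$. We use the genie of Scarlett and Cevher (2017). Choose $G$ attaining $\gamma$ and reveal all labels that lie outside $G$. Then $\beta$ is uniform on a set of $\exp(nH_G-O(\log n))$ vectors. We may assume that no pool is empty.

Given $\beta$, the count $Y_t^{(i)}$ is the sum of independent $\operatorname{Bin}(N_t^{(i)},p)$ and $\operatorname{Bin}(k_i-N_t^{(i)},q)$ variables. Given the revealed labels, $N_t^{(i)}$ is known for $t\notin G$ and hypergeometric for $t\in G$. So the conditional variance of $Y_t^{(i)}$ is $O(s_{it}^2)$, where
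$$s_{it}=\sqrt{k_i}\quad(t\in G),\qquad s_{it}=\sqrt{1+k_iq}\quad(t\notin G).$$

Drop one coordinate in $G$, since the others determine it. Let $\mathcal Y$ be the set of outcome sequences for which $\sum_{i,t}|Y_t^{(i)}-\bar Y_t^{(i)}|/s_{it}\le m\sqrt L$, where the bar denotes the conditional mean. By Markov's inequality, $Y\in\mathcal Y$ w.h.p.

We have $k_i/(1+k_iq)\le e^L$. Hence (1.2) and (3.2) give
$$|\mathcal Y|\max_{\beta,y}\mathbb P(Y=y\mid\beta)\le K^me^{m\sqrt L}\prod_i\Big(\frac{k_i}{1+k_iq}\Big)^{(|G|-1)/2}\le e^{(1-\eta+o(1))nH_G}.$$
The decoder returns one label vector for each outcome sequence. Its success probability is therefore at most $o(1)+e^{-(\eta-o(1))nH_G}$, which tends to zero.

### 5.2 The design

Put $k_0=\min(1/q,\ n/\log^2n)$, so that $\log k_0\sim L$. Choose $\mu$ whose value in (3.4) is at least $\kappa/(1+\eta/2)$.

The *main tests* come in independent layers. A layer of type $\lambda$ has $M_\lambda=\lceil n/(\lambda k_0)\rceil$ pools, and each item independently joins a uniformly random one of them. For each $\lambda$ in the support of $\mu$ we take
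$$\Delta_\lambda=\lceil(1+\eta)\mu(\lambda)m^*/M_\lambda\rceil$$
layers of type $\lambda$. Since $M_\lambda=o(n/L)$, the number of main tests is $m_1=(1+\eta+o(1))m^*$.

We add $m_2=\lceil\eta m^*\rceil$ independent *auxiliary tests*. Each includes every item independently with probability $\bar k/n$, where $\bar k=k_0/(8d)$.

The decoder works in three steps. Distances between label vectors are Hamming distances.

### 5.3 Recovering almost all labels

Let $\tilde\beta$ minimize $\sum_i\|Y^{(i)}-N^{(i)}(\beta')\|_1$ over $\beta'\in\mathcal B(\pi)$, where the sum is over the main tests. We claim that $\tilde\beta$ is within distance $R=d^2n/L$ of $\beta$ w.h.p. The argument adapts the first moment computation of El Alaoui et al. (2019).

The expected number of misreadings in the main tests is $O(m_1k_0q)=O(m_1)$. So w.h.p.
$$\sum_i\|N^{(i)}(\tilde\beta)-N^{(i)}(\beta)\|_1\le m_1\sqrt L.\tag{5.1}$$
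By (1.2), only $e^{o(m_1L)}$ arrays of differences satisfy this bound.

Fix $\beta'\in\mathcal B(\pi)$ at distance more than $R$ from $\beta$, and let $n_{tu}=\#\{j:\beta_j=t,\ \beta'_j=u\}$. Join two labels $t\ne u$ if $\max(n_{tu},n_{ut})\ge n/L$. A spanning forest of this graph has $r\ge1$ edges. Orient each of them so that $n_{tu}\ge n/L$.

We first count the vectors $\beta'$ with a given table $(n_{tu})$. There are at most $e^{nH(U\mid T)}$ of them, where $(T,U)$ has law $(n_{tu}/n)$ and $H$ denotes entropy. The labels $T$ and $U$ lie in different components with probability at most $d^2/L$. By Fano's inequality,
$$H(U\mid T)\le o(1)+\sum_{\text{components }G}H_G\le o(1)+\gamma r/2.$$

Now consider a layer with $M$ pools. The numbers of items of each type $(t,u)$ in each pool are distributed as independent $\operatorname{Poisson}(n_{tu}/M)$ variables conditioned on their totals. The conditioning event has probability at least $n^{-d^2}$.

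The vectors $e_u-e_t$ along the forest are linearly independent. Once the other counts are fixed, a prescribed value of $N^{(i)}(\beta')-N^{(i)}(\beta)$ therefore determines the $r$ forest counts of pool $i$. Each of these has mean at least $ck_0/L$. So prescribed differences occur throughout the layer with probability at most
$$n^{d^2}\big(K\sqrt{L/k_0}\big)^{rM}=e^{-(1-o(1))rML/2},$$
where we used $M\ge c\log^2n$.

The layers are independent. The expected number of vectors with the given table that satisfy (5.1) is thus at most
$$\exp\Big(\frac r2\big[\gamma n+o(n)-(1-o(1))m_1L\big]\Big)\le e^{-cn},$$
because $m_1L\ge(1+\eta)\gamma n$. There are at most $(n+1)^{d^2}$ tables, and the claim follows.

### 5.4 Reducing the number of errors

Let $A(\beta')$ be the number of auxiliary tests with $Y^{(i)}=N^{(i)}(\beta')$. Let $\beta^\dagger$ maximize $A$ over the vectors in $[d]^n$ within distance $3R$ of $\beta$, with ties broken lexicographically. We claim that w.h.p. $\beta^\dagger$ has at most $n^{1-c}$ errors, and none if $q<\log^{-2}n$.

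An auxiliary test contains a misreading with probability at most $1/8$, so $A(\beta)\ge m_2/2$ w.h.p.

Consider $\beta'$ at distance $xn$ from $\beta$, with $0<x\le3d^2/L$. There are at most $(ed/x)^{xn}$ such vectors. For some label $t$, at least $xn/d$ items have $\beta_j=t\ne\beta'_j$.

*Case $x\ge\bar k^{-1/2}$.* These items contribute an independent binomial summand with mean at least $c\bar k^{1/2}$ to $Y_t^{(i)}-N_t^{(i)}(\beta')$. Hence
$$\mathbb P\big(A(\beta')\ge m_2/2\big)\le2^{m_2}(K\bar k^{-1/4})^{m_2/2}\le e^{-cn}.$$
The ball of radius $3R$ has $e^{o(n)}$ points, so w.h.p. none of these $\beta'$ is the maximizer.

*Case $x<\bar k^{-1/2}$.* Let $\vartheta=\mathbb P(N^{(i)}(\beta')\ne N^{(i)}(\beta))$. The same items contribute an independent binomial summand to $N^{(i)}_t(\beta)-N^{(i)}_t(\beta')$, so $\vartheta\ge c\min(1,x\bar k)$.

Misreadings of items on which $\beta$ and $\beta'$ agree are independent of this event. A misreading of any other item occurs with probability at most $x/8=o(\vartheta)$. So the event occurs together with a misreading with probability at most $\vartheta/4$.

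Each test therefore adds $1$ to $A(\beta)-A(\beta')$ with probability at least $3\vartheta/4$, and adds $-1$ with probability at most $\vartheta/4$. Chernoff's bound gives
$$\mathbb P\big(A(\beta')\ge A(\beta)\big)\le e^{-c\vartheta m_2}.$$

For $1/\bar k\le x<\bar k^{-1/2}$, this is at most $e^{-cn/L}$, while there are only $e^{o(n/L)}$ such vectors. For $x<1/\bar k$, the union bound at distance $xn$ is
$$\big(ed\,x^{-1}e^{-ck_0m^*/n}\big)^{xn}.\tag{5.2}$$

We always have $k_0m^*/n\ge c\log n$. This follows from the second term of $m^*$ if $k_0=1/q$, and from the first term otherwise. For a small enough $c'>0$, the sum of (5.2) over distances of at least $n^{1-c'}$ thus tends to zero.

If $q<\log^{-2}n$, then $k_0\ge\log^2n$, and $k_0m^*/n\ge ck_0/\log k_0$ grows faster than $\log n$. In that case the sum over all positive distances tends to zero. This proves the claim.

The decoder maximizes $A$ over the ball of radius $2R$ around $\tilde\beta$, with the same tie-breaking rule. W.h.p. this ball contains $\beta^\dagger$ and lies inside the ball of radius $3R$ around $\beta$. The decoder then finds $\beta^\dagger$.

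### 5.5 Recovering all labels

If $q<\log^{-2}n$, we are done. Otherwise $k_0=1/q$. The decoder gives item $j$ the label that maximizes the likelihood of its main tests when all other labels are taken from $\beta^\dagger$.

Condition on $\beta$ and the auxiliary tests. These determine $\beta^\dagger$, which we may assume has at most $n^{1-c}$ errors. The layers are still independent and keep their original distribution.

Let $\beta_j=a$ and $b\ne a$. Choose $s\in(0,1)$ attaining the maximum in (3.4) for $\mu$ and this pair.

In a layer of type $\lambda$, every other item joins the pool of $j$ independently with probability $1/M_\lambda$. The composition $N$ of these items satisfies $qN\to\lambda\pi$ in probability. One of them is wrong in $\beta^\dagger$ with probability at most $n^{1-c}/M_\lambda=o(q)$.

The decoder's likelihood ratio of $b$ against $a$ in this test is at most $1/q$. By Lemma 7(i), the mean of its $s$-th power is therefore at most
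$$\mathbb Ee^{-B_s^{ab}(N)}+o(1)=e^{-h_\lambda^{ab}(s)/\lambda}+o(1).$$

Finally, $\Delta_\lambda\ge(1+\eta-o(1))\mu(\lambda)\lambda\log n/\kappa$. By Markov's inequality, $b$ is at least as likely as $a$ with probability at most $n^{-(1+\eta)/(1+\eta/2)+o(1)}$. A union bound over $j$ and $b$ shows that all labels are correct w.h.p.

### 5.6 Results

Recovery succeeds w.h.p. with $(1+2\eta+o(1))m^*$ tests. By Section 5.1, it fails w.h.p. for every design with at most $(1-\eta)m^*$ tests. Since $\eta$ is arbitrary, Theorem 1 follows. $\square$

## 6 Constant noise

This section proves Theorem 2. Fix $p$ and $\eta\in(0,1)$.

**Lemma 8.** *Let $N$ have size $k-1$, and put $P=P_{N+e_a}$ and $Q=P_{N+e_b}$. Then $D(P\|Q)\le K/k$ and $\mathbb E_P[\log^2(P/Q)]\le K/k$.*

It follows that $C_{\rm ad}$, $\underline C$ and $\overline C$ are finite. Pools of size one show that they are positive.

### 6.1 Lower bound number of tests

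The maximum of a sum is at most the sum of the maxima, so $\overline C$ is admissible. Proposition 6 now gives the lower bound in (b).

For (a), consider a non-randomized adaptive scheme with $m\le(1-\eta)n\log n/C_{\rm ad}$ tests. Write $\mathbb P_\beta$ for the law of the outcomes given $\beta$. Fix $a\ne b$. For an item $j$ with $\beta_j=a$, let $\beta^j$ be $\beta$ with this label changed to $b$, and put
$$T_j=\log\frac{\mathbb P_\beta(Y)}{\mathbb P_{\beta^j}(Y)}.$$

Let $\mathcal B'$ be the set of label vectors with composition $n\pi-e_a+e_b$. Distinct pairs $(\beta,j)$ that give the same $\beta^j\in\mathcal B'$ have distinct $\beta$, so their events $\{\hat\beta=\beta\}$ are disjoint. Hence
$$\mathbb E\Big[\mathbb 1\{\hat\beta=\beta\}\sum_{j:\beta_j=a}e^{-T_j}\Big]=\frac1{|\mathcal B(\pi)|}\sum_{\beta,j}\mathbb P_{\beta^j}(\hat\beta=\beta)\le\frac{|\mathcal B'|}{|\mathcal B(\pi)|}\le\frac{\pi_a}{\pi_b}.$$
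Outside an event of probability $o(1)$, success thus implies $\sum_je^{-T_j}\le\log n$. By Jensen's inequality it then implies
$$\sum_{j:\beta_j=a}T_j\ge(1-o(1))\,\pi_an\log n.\tag{6.1}$$

On the other hand,
$$\sum_{j:\beta_j=a}T_j=\sum_{i=1}^mN_a^{(i)}\log\frac{P_{N^{(i)}}(Y^{(i)})}{P_{N^{(i)}-e_a+e_b}(Y^{(i)})},$$
where terms with $N^{(i)}_a=0$ are zero. By Lemma 8, each term has variance at most $Kn$ given $\beta$ and the past. Chebyshev's inequality for martingales shows that w.h.p.
$$\sum_{j:\beta_j=a}T_j\le\sum_iN_a^{(i)}D\big(P_{N^{(i)}}\|P_{N^{(i)}-e_a+e_b}\big)+o(n\log n).\tag{6.2}$$

Both conclusions hold for all pairs $(a,b)$ simultaneously. Take $\nu$ in the definition of $C_{\rm ad}$ to be the empirical law of the $N^{(i)}$. For some pair, the sum on the right of (6.2) is then at most $\pi_amC_{\rm ad}\le(1-\eta)\pi_an\log n$. This contradicts (6.1), so the success probability tends to zero.

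### 6.2 Provisional labels

Both upper bounds begin by testing each item alone $\lceil\sqrt{\log n}\rceil$ times. This uses $o(n\log n)$ tests. Maximum likelihood gives provisional labels $\tilde\beta_j$, each of which is wrong with probability at most $e^{-c\sqrt{\log n}}$.

We then place items in an array $[v]\times\mathbb Z_{n'}$, where $v$ is constant and $n'\sim n/v$. The placement may depend on $\tilde\beta$. Given $\Delta=O(\log n)$, consider the *lines*
$$\{(i,\ x+il):i\in[v]\},\qquad x\in\mathbb Z_{n'},\ l\in[\Delta].$$
Each placed item lies on $\Delta$ lines. Two items share at most one line, because $v\Delta<n'$.

Call a line through $j$ *spoiled for $j$* if another of its items has a wrong provisional label. Under the independent prior and given $\tilde\beta$, the errors are independent and have probability $O(e^{-c\sqrt{\log n}})$. So a given item has more than $\log^{3/4}n$ spoiled lines with probability at most $\exp(-c\log^{5/4}n)$.

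By a union bound and (3.1), w.h.p. no item has that many spoiled lines under the uniform prior either. Changing one label changes the log-likelihood of a test by at most $|\log(p/q)|$. Spoiled lines therefore contribute $o(\log n)$ to each statistic below.

### 6.3 Upper bound for adaptive schemes

The individual tests form the first stage. Choose a rational $\nu$ whose value $C_\nu$ in the definition of $C_{\rm ad}$ is at least $C_{\rm ad}/(1+\eta)$.

For a suitable large $v$, colour $[v]$ with the labels in proportions $\pi$. Choose a list of $M$ subsets of $[v]$, with repetitions, so that those of composition $N$ form a fraction $\nu(N)$ of the list and all of them occur equally often. A point of colour $a$ then lies in $M\nu(N)N_a/(\pi_av)$ listed subsets of composition $N$.

Fill the array so that the provisional label of each item is the colour of its row. W.h.p. this can be done with only $o(n)$ items left out. Put
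$$\Delta=\lceil(1+\eta)v\log n/(MC_\nu)\rceil.$$
In the second stage, run the $M$ listed tests on every line. This uses at most $(1+\eta+o(1))n\log n/C_\nu$ tests.

Write $\tilde N^{(i)}=N^{(i)}(\tilde\beta)$. Accept the provisional label $a$ of item $j$ if, for every $b\ne a$, its second-stage tests satisfy
$$\sum_{i:\,j\in X^{(i)}}\log\frac{P_{\tilde N^{(i)}}(Y^{(i)})}{P_{\tilde N^{(i)}-e_a+e_b}(Y^{(i)})}\ge(1+\eta/2)\log n.$$
Condition on $\beta$ and $\tilde\beta$, and consider the part of this sum that comes from unspoiled lines.

- If $\beta_j=a$, this part has mean at least $(1+\eta-o(1))\log n$ and variance $O(\log n)$. The label is accepted with probability $1-o(1)$.
- If $\beta_j=b\ne a$, the exponential of this part has mean one. The label is accepted with probability at most $n^{-1-\eta/2+o(1)}$.

So w.h.p. every accepted label is correct and only $o(n)$ items remain. In the third stage, each remaining item is tested alone $K\log n$ times, which identifies all of them w.h.p. The scheme stops if this would take more than $\eta n\log n$ tests. Since $\eta$ is arbitrary, (a) follows.

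### 6.4 Upper bound for deterministic designs

Fix $k$, and let $C_k$ be the corresponding term in the definition of $\underline C$. Fix an array with $v=k$ and $n'=\lfloor n/k\rfloor$ in advance. Take $\Delta=\lceil(1+\eta)k\log n/C_k\rceil$ and use every line as a pool. Test each of the fewer than $k$ leftover items alone $K\log n$ times. Together with the individual tests of Section 6.2, this is a deterministic design with $(1+\eta+o(1))n\log n/C_k$ tests.

Decode each item by maximum likelihood from its lines, using the provisional labels of the other items. W.h.p. every log-likelihood ratio is within $o(\log n)$ of the one computed from the true labels.

The $(k-1)\Delta=O(\log n)$ partners of an item are distinct. Given the item's label, every assignment of labels to them has $1+o(1)$ times its probability under the independent prior.

Apply Markov's inequality to the $s$-th power of the likelihood ratio computed from the true labels, with the best $s$. An item of label $a$ is then decoded as $b$, on the event above, with probability at most
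$$n^{o(1)}\big(\mathbb Ee^{-B_s^{ab}(U_k)}\big)^\Delta\le n^{-1-\eta+o(1)}.$$
A union bound and the supremum over $k$ complete the proof of Theorem 2. $\square$

## 7 Discussion

### 7.1 Bounds on the number of tests

| Noise | Arends (2022) | This paper |
|---|---|---|
| $p=1-1/n$ | $\Omega(n/\log n)$ | $m_{\rm det}\sim\gamma n/\log n$ |
| $p=1-1/\sqrt n$ | $\Omega(n/\log n)$ | $m_{\rm det}\sim2\gamma n/\log n$ |
| $p$ constant | $\Omega(n)$ | $m_{\rm det}=\Theta(n\log n)$ and $m_{\rm ad}\sim n\log n/C_{\rm ad}$ |

Table 1: The cases tabulated by Arends (2022) for deterministic designs.

Theorem 1 covers every other rate of convergence as well. The noiseless order $n/\log n$ persists exactly when $q\le n^{-\Omega(1)}$, so $p\to1$ alone is not enough. The two terms of $m^*$ cross at $q\sim\gamma\kappa/(\log n\,\log\log n)$.

### 7.2 Binary case

Let $d=2$ and $\pi=(\frac12,\frac12)$, so that $\gamma=2\log2$. The first coordinate of $Z_\lambda$ has mass function $e^{-\lambda}I_{|y|}(\lambda)$, where $I_y$ is the modified Bessel function. By symmetry $s=1/2$ is optimal, and
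$$\kappa=\sup_{\lambda>0}\Big[-\lambda\log\Big(2e^{-\lambda}\sum_{y\ge0}\sqrt{I_y(\lambda)I_{y+1}(\lambda)}\Big)\Big].$$
At $\lambda=0.6$ the bracket equals $0.1396\ldots$, and numerical evaluation suggests that this is close to the maximum. Thus, when the second term of $m^*$ dominates, $7.2\,qn\log n$ tests suffice, with main pools of about $0.6/q$ items.

Compare this with the Bernoulli setting, where each item joins each pool with a constant probability. With $O(n\log n)$ such tests, w.h.p. all pools are large and all loads are $O(\log n)$. The proof of Proposition 6 then uses (4.1) only with $r=0$, so it applies with $C=J_{12}/8$.

For $q\ge\log^{-2}n$, Bernoulli tests therefore number at least $(8-o(1))\,pq\,(p-q)^{-2}\,n\log n$. They are strictly suboptimal in the regime above. The same happens at $p=0.8$: Bernoulli designs need more than $3.55\,n\log n$ tests, while Section 6.4 with $k=3$ needs fewer than $3.33\,n\log n$.

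### 7.3 Remaining gaps

For a fixed $p$, the exact constant of $m_{\rm det}$ is not determined here. Theorem 1 is a joint limit in $n$ and $p$, so it does show that the lower and upper limits of $m_{\rm det}/(n\log n)$ are both asymptotic to $q/\kappa$ as $p\to1$.

The decoders of Section 6 run in polynomial time. The decoder of Section 5 uses exhaustive search.

## 8 Conclusion

We determined the number of tests in the pooled data problem with multinomial noise, up to a factor $1+o(1)$, in two settings: deterministic designs with any vanishing noise level, and adaptive schemes with any constant noise level. The results hold for every number of labels and all positive label proportions. Natural next steps are the exact deterministic constant for fixed $p$ and an efficient decoder at the threshold of Theorem 1.

## A Proof of lemmas

### Proof of Lemma 3

We construct a signed kernel by Fourier inversion, show that it is almost nonnegative, and normalize it.

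*The signed kernel.* Let $r=d-1$. For $z\in\mathbb C^r$ near zero, put
$$\Lambda_t(z)=\log\mathbb Ee^{\langle z,\xi_t\rangle}=\langle z,e_t\rangle+\log\Big(1+q\sum_{u\ne t}\big(e^{\langle z,e_u-e_t\rangle}-1\big)\Big).$$
On a fixed neighbourhood of zero, the first derivatives of $\Lambda_t$ are $O(1)$, and the second and third are $O(q)$. With $\psi=\Lambda_b-\Lambda_a$ and $g\in\mathbb R$, define
$$\Psi_g(z)=\sum_tN_t\Lambda_t(z)+g\psi(z)-\tfrac12\tau^2\psi(z)^2.$$
The Gaussian moment generating function shows that, for $\theta$ near zero,
$$\mathbb E_{g\sim\mathcal N(x,\tau^2)}\,e^{\Psi_g(\mathrm i\theta)}=\widehat P_{N'}(\theta).\tag{A.1}$$

Suppose $|g|\le3k\lambda^{-1/3}$. We have $\tau^2=\Theta(\lambda)$, and the Hessian of $\Psi_g$ at zero is
$$V=k\Sigma-\tau^2v_{ab}v_{ab}^\top+O(\lambda^{2/3}).$$
By Cauchy–Schwarz, $\tau^2v_{ab}v_{ab}^\top\preceq k\Sigma/(1+\varepsilon)$. So $V$ is positive definite with eigenvalues $\Theta(\lambda)$. With $\mu_g=\nabla\Psi_g(0)$,
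$$\Psi_g(z)=\langle z,\mu_g\rangle+\tfrac12z^\top Vz+O(\lambda|z|^3).\tag{A.2}$$

Let $\mathcal T=[-\lambda^{-2/5},\lambda^{-2/5}]^r$. By (A.2), $|e^{\Psi_g(\mathrm i\theta)}|\le1$ on $\mathcal T$. For $y\in\mathbb Z^r$ define
$$F_g(y)=(2\pi)^{-r}\int_{\mathcal T}e^{\Psi_g(\mathrm i\theta)-\mathrm i\langle\theta,y\rangle}\,d\theta.$$
This is real by conjugate symmetry.

*Near positivity.* Let $t_*=V^{-1}(y-\mu_g)$. Put $t=t_*$ if $|t_*|\le\lambda^{-9/20}$. Otherwise let $t$ be $t_*$ rescaled to length $\lambda^{-9/20}$.

Consider $z=ut+\mathrm i\theta$ with $u\in[0,1]$ and $\theta\in\mathcal T$. By (A.2) and $t^\top Vt_*\ge t^\top Vt$,
$$\operatorname{Re}\big(\Psi_g(z)-\langle z,y\rangle\big)\le-\tfrac u2t^\top Vt-\tfrac12\theta^\top V\theta+o(1).$$

Move the contour from $u=0$ to $u=1$. By analyticity and the divergence theorem, the derivative of the integral with respect to $u$ is an integral over $\partial\mathcal T$. The move therefore changes the integral by $O(e^{-c\lambda^{1/5}})$.

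If $t\ne t_*$, the new integrand has modulus at most $e^{-c\lambda^{1/10}}$. If $t=t_*$, it equals $(1+o(1))\exp(-\frac12t^\top Vt-\frac12\theta^\top V\theta)$ uniformly, and so has positive real part. In both cases
$$F_g(y)\ge-e^{-c\lambda^{1/10}}.\tag{A.3}$$

*Normalization.* Let $R=\lceil\exp(\lambda^{1/20})\rceil$ and
$$\omega_g(y)=\prod_{l=1}^r\big(1-|y_l-\lfloor\mu_{g,l}\rfloor|/R\big)_+.$$
Up to a translation, these are the Fourier coefficients of a Fejér kernel, which is nonnegative and has mean one. Since $|e^{\Psi_g(\mathrm i\theta)}|\le1$ on $\mathcal T$, it follows that $\sum_y\omega_g(y)F_g(y)\le1$. With (A.3),
$$\sum_y\omega_g(y)F_g(y)_+\le1+(2R)^re^{-c\lambda^{1/10}}\le1+1/R.$$

On input $g$, the kernel gives $y$ the mass $\omega_g(y)F_g(y)_+/(1+1/R)$ and places the remaining mass at a fixed point. If $|g|>3k\lambda^{-1/3}$, it outputs that point. The kernel does not depend on $x$.

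*Accuracy.* Let $g\sim\mathcal N(x,\tau^2)$ and $\mathcal E=\{|g-x|\le\lambda^{2/3}\}$. Typicality gives $|x|\le2k\lambda^{-1/3}$, so $|g|\le3k\lambda^{-1/3}$ on $\mathcal E$.

For every $g$ and $\theta\in\mathcal T$, comparison with $\Psi_x$ gives $|e^{\Psi_g(\mathrm i\theta)}|\le\exp(K\lambda^{-2/5}|g-x|)$. By Cauchy–Schwarz, the complement of $\mathcal E$ contributes at most $\exp(K\lambda^{1/5}-c\lambda^{1/3})$ to (A.1). Outside $\mathcal T$, (3.2) gives $|\widehat P_{N'}|\le e^{-c\lambda^{1/5}}$. Fourier inversion now yields
$$\mathbb E[F_g(y)\mathbb 1_{\mathcal E}]\ge P_{N'}(y)-e^{-c\lambda^{1/5}}.$$

The mean of $P_{N'}$ is $\mu_x$. By Bernstein's inequality, all but $Ke^{-c\lambda}$ of its mass lies on the $O(\lambda^r)$ points within distance $\lambda$ of $\mu_x$. At these points, $\omega_g(y)=1-O(\lambda/R)$ on $\mathcal E$. Summing the shortfall of the output law relative to $P_{N'}$ bounds the total variation distance by
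$$K\lambda/R+K\lambda^re^{-c\lambda^{1/5}}+Ke^{-c\lambda}\le\exp(-\lambda^{1/21}).\qquad\square$$

### Proof of Lemma 4

We may assume $0<\rho_j<1$. Let $\mathcal F$ be the class of maxima of finitely many positive multiples of translates of the standard Gaussian density. The operator
$$f\mapsto\max\{(1-\rho_j)f,\ \rho_jf(\cdot-A_j)\}$$
preserves $\mathcal F$. Applying all $r$ operators to the Gaussian density and integrating gives the optimal success probability.

It therefore suffices to show that operator $j$ multiplies the integral of any $f\in\mathcal F$ by at most the $j$-th factor in the lemma. Restricting to lines parallel to $A_j$ reduces this to dimension one. We must show, for a probability density $f\in\mathcal F$ on $\mathbb R$ and $u\ge0$, that
$$\int\max\{(1-\rho)f(x),\rho f(x-u)\}\,dx\le\int\max\{(1-\rho)\phi(x),\rho\phi(x-u)\}\,dx.\tag{A.4}$$

Let $V=-f'/f$. The function $\log f(x)+x^2/2$ is convex and piecewise linear. So $V$ has slope one, apart from finitely many downward jumps.

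We compare $V$ with a standard normal variable $Z$ by the method of Stein (1972). For $z\in\mathbb R$, the function
$$g(x)=\int_0^1\Phi\Big(\frac{tx-z}{\sqrt{1-t^2}}\Big)dt$$
is bounded and increasing, with bounded continuous derivative. It solves Stein's equation
$$xg(x)-g'(x)=(x-z)_+-\mathbb E(Z-z)_+.$$

The function $f\,g(V)$ vanishes at $\pm\infty$ and jumps only downward. Between jumps, its derivative is $f\,(g'(V)-Vg(V))$. This derivative therefore has nonnegative integral, which means that
$$\int(V-z)_+f\le\mathbb E(Z-z)_+=\phi(z)-z\Phi(-z).$$

Let $E$ be a Borel set such that neither it nor its complement is null, and put $\alpha(t)=\int_Ef(x-t)\,dx$. With $z=-\Phi^{-1}(\alpha(t))$,
$$\alpha'(t)=\int_{E-t}Vf\le z\alpha(t)+\int(V-z)_+f\le\phi(z).$$
So $\Phi^{-1}(\alpha(t))$ has derivative at most one. Writing $\alpha(0)=\Phi(-z_0)$, we obtain
$$(1-\rho)(1-\alpha(0))+\rho\,\alpha(u)\le(1-\rho)\Phi(z_0)+\rho\,\Phi(u-z_0).$$

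The right side is the success probability of a threshold test between two Gaussians, so it is at most the right side of (A.4). Null sets and their complements satisfy the latter bound trivially. Maximizing over $E$ proves (A.4). $\square$

### Proof of Lemma 5

Assume $\chi>0$, since otherwise $P=Q$. The maximizing $s$ then lies in $(0,1)$. Under the tilted product law $e^\chi P^{1-s}Q^s$, the variable $T=\log(Q/P)$ has mean zero. It is a sum of independent terms $T_i=\log(Q_i/P_i)$.

Put $\chi_i=D_{1/2}(P_i,Q_i)$. We claim that $\operatorname{Var}T_i\le15(2+R)^2\chi_i$ under the tilted law. For a Gaussian pair, the variance is $8\chi_i$. For a discrete pair with $\chi_i>1$, it is at most $R^2$.

For a discrete pair with $\chi_i\le1$, concavity gives $D_s(P_i,Q_i)\le2\chi_i\le2$. Using $1-e^{-|T_i|/2}\ge|T_i|/(2+R)$, we get
$$\operatorname{Var}T_i\le e^2\sum\max(P_i,Q_i)T_i^2\le e^2(2+R)^2\sum\big(\sqrt{P_i}-\sqrt{Q_i}\big)^2\le2e^2(2+R)^2\chi_i.$$
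This proves the claim.

Since $\sum_i\chi_i\le\chi$, Chebyshev's inequality gives $|T|\le6(2+R)\sqrt\chi$ with tilted probability at least $1/2$. The lemma follows from $\min(P,Q)\ge P^{1-s}Q^se^{-|T|}$. $\square$

### Proof of Lemma 7

The laws of $Z_1+e_a$ and $Z_1+e_b$ differ, so $\kappa>0$. For $A\sim\operatorname{Poisson}(\lambda\pi_a)$, data processing and Hölder's inequality give
$$D_{1/2}(Z_\lambda+e_a,Z_\lambda+e_b)\le D_{1/2}(A,A+1)=-\log\mathbb E\sqrt{\frac A{\lambda\pi_a}}\le\frac12\log\Big(1+\frac1{\lambda\pi_a}\Big).$$
By concavity, $h^{ab}_\lambda(s)\le2h^{ab}_\lambda(1/2)\le1/\pi_a$. Hence $\kappa<\infty$.

*Part (i).* If $qN\to\lambda\pi$, the numbers of misreadings from $t$ to $u$ converge jointly, in total variation, to the variables $A_{tu}$. The additional item is read correctly w.h.p. So $P_{N+e_a}$, translated by $-N$, converges in total variation to the law of $Z_\lambda+e_a$, and likewise for $b$. Now apply (1.1).

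*Part (ii).* We first extend $h_\lambda$ to $\lambda\in\{0,\infty\}$. As $q\to0$, we have $\Sigma/q\to\Sigma_0=\operatorname{Cov}(Z_1)$, and hence
$$qJ_{ab}\to J^0_{ab}=(e_b-e_a)^\top\Sigma_0^{-1}(e_b-e_a).$$
Put $h_0^{ab}=0$ and $h_\infty^{ab}(s)=s(1-s)J^0_{ab}/2$.

For an integer $l$, summing $l$ independent copies shows that
$$h_l^{ab}(s)\ge D_s(Z_{l^2}+le_a,\ Z_{l^2}+le_b).$$
The central limit theorem and lower semicontinuity give $\liminf_{l\to\infty} h_l^{ab}(s)\ge h_\infty^{ab}(s)$. So allowing $\mu$ to have atoms at $0$ and $\infty$ does not change $\kappa$: they can be moved to $1$ and to a large $l$.

Next we show that if $q\to0$ and $kq\to\lambda\in[0,\infty]$, then for each $s\in(0,1)$,
$$\mathbb E\big(kq\,B_s^{ab}(U_k)-h_\lambda^{ab}(s)\big)_+\to0.\tag{A.5}$$

Keeping only the outcome $y=N+e_b$ gives $e^{-B_s^{ab}(N)}\ge p^k\min\{1,(N_a+1)q\}$. For $N=U_k$ we have $\mathbb E[1/(N_a+1)]\le1/(k\pi_a)$, so
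$$\mathbb Ee^{B_s^{ab}(U_k)}\le p^{-k}\Big(1+\frac1{kq\pi_a}\Big).$$
For $\lambda=0$, this bound and Jensen's inequality prove (A.5). For $0<\lambda<\infty$, it gives uniform integrability, and (A.5) follows from (i).

Let $\lambda=\infty$ and fix $\varepsilon>0$. If $U_k+e_a$ and $U_k+e_b$ are both typical, apply Lemma 3 with $x\in\{0,1\}$. Data processing and (1.1) give
$$kq\,B_s^{ab}(U_k)\le(1+\varepsilon)h_\infty^{ab}(s)+o(1).$$
The remaining event has probability at most $Ke^{-ck^{1/3}}$. On it, $B_s^{ab}\le\log(1/q)\le\log k$, so its contribution vanishes. This proves (A.5).

Now fix an integer $R\ge3$ and the grid $\mathcal S=\{1/R,\dots,1-1/R\}$. Every sequence of values $kq$ has a subsequence that converges in $[0,\infty]$. So (A.5) lets us choose $\lambda(k,q)\in[0,\infty]$ such that, as $q\to0$,
$$\sup_k\ \max_{a\ne b}\ \mathbb E\max_{s\in\mathcal S}\big(kq\,B_s^{ab}(U_k)-h^{ab}_{\lambda(k,q)}(s)\big)_+\to0.$$

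In (4.1), let $w=\sum_i1/k_i+\ell$, which we may assume is positive. Let $\mu$ put mass $1/(k_iw)$ at $\lambda(k_i,q)$ and mass $\ell/w$ at $\infty$. Choose the pair $(a,b)$ that attains the minimum in (3.4) for this $\mu$. With $s$ restricted to $\mathcal S$, the left side of (4.1) is then at most $(\kappa+o(1))w/q$, uniformly in the sizes and in $\ell$.

A nonnegative concave function on $[0,1]$ attains at least a fraction $1-2/R$ of its maximum on $\mathcal S$. Taking $R$ large proves (ii). $\square$

### Proof of Lemma 8

Let $w=\min(p,q)$. A reading can be generated as a uniform label with probability $dw$, and from a residual distribution otherwise. Among the $k-1$ other items, reveal the number $l\sim\operatorname{Bin}(k-1,dw)$ of uniform readings, and reveal all residual readings. This can only increase the $\chi^2$-divergence.

What remains is the histogram $y$ of $l$ uniform readings and one reading of the distinguished item. If that item has label $a$, the density of $y$ with respect to the histogram of $l+1$ uniform readings is
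$$d\Big(q+(p-q)\frac{y_a}{l+1}\Big)\ge dw.$$
Under the reference law, $\mathbb E(y_a-y_b)^2=2(l+1)/d$. So the conditional $\chi^2$-divergence is at most $2/(w(l+1))$ in both directions. Averaging over $l$ gives the bound $2/(dw^2k)$.

Finally, $D(P\|Q)\le\chi^2(P\|Q)$. Since $Q/P\ge w$, we also have $|\log(Q/P)|\le|Q/P-1|/w$. Both claims follow. $\square$
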